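# Learnability by Counting Strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tesar and Smolensky (1998) proved that Constraint Demotion, given fully parsed data from a total ranking of *N* constraints, changes its hierarchy at most *N*(*N* − 1) times from any starting point. It ends with a correct grammar provided that informative data are not withheld. This article gives a simpler proof, which counts the constraints that enter each stratum. The count needs no goal hierarchy, no distance between hierarchies, and no inductive invariant. One further observation shows that the exact worst case, over all starting points and all constraint systems, is (*N* − 1)². The algorithm is taken as Tesar and Smolensky formalize it, with emptied strata keeping their places.

*Keywords:* Optimality Theory, learning, Constraint Demotion, mistake bounds

Why does a learner that only demotes constraints ever stop? The established answer assigns each constraint a floor, shows by induction that no constraint falls through its floor, and adds up the distances left to fall. Tesar and Smolensky (1998; henceforth, T&S) argue this way, as do the later treatments discussed below.

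The claim of this article is that the floors can be dispensed with. Consider all the constraints that ever get as low as a given stratum, at or below the bottom of the initial hierarchy. The one that the target grammar ranks highest can get no lower, because that would take a still higher-ranked member of the same set. So the number of constraints reaching successive strata keeps shrinking, and the bound follows.

Section 1 sets out the learning problem. Section 2 presents the count and states T&S's theorem, and section 3 treats the error-driven algorithm. Section 4 compares earlier proofs and gives the exact worst case, and section 5 concludes. The proofs are in an appendix and rely on no outside result.

## 1 The Learning Problem

### 1.1 Hierarchies and Languages

In Optimality Theory (Prince and Smolensky 1993), each input has a nonempty, possibly infinite set of candidate descriptions. Each of *N* constraints assesses each candidate a finite number of marks.

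A *hierarchy* arranges the constraints in a sequence of *strata*, and a constraint *dominates* those in lower strata. To compare two candidates, add up their marks within each stratum. At the highest stratum where the totals differ, the candidate with fewer marks is *more harmonic*. A candidate is *optimal* if no candidate for the same input is more harmonic. Optimal candidates exist, since tuples of natural numbers are well ordered lexicographically. The optimal candidates form the language that the hierarchy *generates*.

A *total ranking* has one constraint in each stratum. A *refinement* of a hierarchy is any hierarchy that preserves its domination relations, the hierarchy itself included.

### 1.2 The Data

Fix a language *L* generated by a total ranking *R*. The word *outranks* will always refer to *R*, and the words *above* and *below* to the learner's strata.

A *pair* consists of a description in *L*, the *winner*, and any candidate for the same input, the *loser*. Its *winner constraints* are those that assess more marks to the winner, and its *loser constraints* are those that assess more marks to the loser. These are the constraints whose marks survive T&S's Mark Cancellation.

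Since *R* makes the winner optimal, the highest-ranked constraint that distinguishes the two candidates must be a loser constraint. This gives the familiar condition (1) (see Prince 2002).

(1) *Ranking condition*

If the members of a pair differ in their marks, some loser constraint outranks all the winner constraints.

## 2 Constraint Demotion

### 2.1 The Algorithm

The learner starts with any hierarchy of nonempty strata. The hierarchy with just one stratum is called ℋ₀.

Number the strata consecutively downward, giving **the bottom stratum of the initial hierarchy the number 0**. The *old* strata are then 0, −1, −2, …, as far up as the initial hierarchy extends. The *new* strata 1, 2, … start out empty. As in T&S (sec. A.4), a stratum that is emptied keeps its place.

(2) *Constraint Demotion (CD)*

If the members of the given pair have the same marks, do nothing. Otherwise, let the *pivot* be the highest stratum containing a loser constraint. Move every winner constraint that is in or above the pivot to the stratum just below the pivot.

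A pair is *informative* for a hierarchy if it moves something. A *run* applies CD to a finite or infinite sequence of pairs from *L*. A run is *complete* if, whenever some pair from *L* is informative for the current hierarchy, an informative pair is eventually presented.

### 2.2 The Basic Count

Each informative pair makes a constraint enter a stratum it has never occupied. An old stratum can be entered only by constraints that started above it, and these get fewer as one goes up. A new stratum can be entered only by constraints that get that far, and these get fewer as one goes down. Table (3) shows the resulting limits for four constraints that start in four different strata.

(3) *Limits on entry, N = 4*

| Stratum | −3 | −2 | −1 | 0 | 1 | 2 | 3 |
|---|---|---|---|---|---|---|---|
| Constraints entering, at most | 0 | 1 | 2 | 3 | 3 | 2 | 1 |

In general, each half of such a table sums to at most ½*N*(*N* − 1). Section A.1 proves the following.

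(4) *Theorem: Data complexity of CD*

If *L* is generated by a total ranking, every run contains at most *N*(*N* − 1) informative pairs. A run from ℋ₀ contains at most ½*N*(*N* − 1).

### 2.3 An Example

In the syllable-structure example of T&S (sec. 2.3), the learner starts from ℋ₀ and *R* is

ONSET ≫ NOCODA ≫ FILL<sup>Nuc</sup> ≫ PARSE ≫ FILL<sup>Ons</sup>.

All five constraints occupy stratum 0, and the highest-ranked of them, ONSET, goes no further. Only PARSE and FILL<sup>Ons</sup> reach stratum 1, and the higher-ranked of them, PARSE, goes no further. FILL<sup>Ons</sup> alone reaches stratum 2, where it stays. The three entries into new strata are the three demotions of the run.

### 2.4 The Final Hierarchy

By (4), every run has a *final hierarchy*, after which nothing moves. For runs from ℋ₀, T&S identify it with the hierarchy that places each constraint as high as the data allow. Their definition (52) can be put as follows.

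(5) *The target hierarchy ℋ<sub>L</sub>*

The top stratum is numbered 0. For *n* = 0, 1, 2, …, a constraint *C* lies in or above stratum *n* iff every pair that has *C* as a winner constraint has a loser constraint above stratum *n*.

This rule fixes the strata one after another, so at most one hierarchy obeys it. Section A.2 shows that CD finds such a hierarchy.

(6) *Theorem: Correctness of CD*

Let *L* be generated by a total ranking, and let ℋ be the final hierarchy of a complete run.

a. Every refinement of ℋ generates *L*. This includes ℋ itself and every total ranking that refines it.

b. If the run starts from ℋ₀, then ℋ = ℋ<sub>*L*</sub>.

Together, (4) and (6) give T&S's main theorems (37) and (39), along with their formal versions (56), (65), and (72).

## 3 Choosing Losers: The Error-Driven Algorithm

A learner who is given only winners has to supply the losers.

(7) *Error-Driven Constraint Demotion (EDCD)*

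Given a description in *L*, compute a candidate for its input that is optimal under the current hierarchy, breaking ties arbitrarily. Apply CD with the description as winner and the computed candidate as loser.

An *error* occurs when the two differ in their marks. Otherwise the computed candidate is itself in *L*, and nothing moves. Section A.3 derives T&S's theorem (74) in the following form.

(8) *Theorem: Convergence of EDCD*

If *L* is generated by a total ranking, EDCD makes at most *N*(*N* − 1) errors from any initial hierarchy. Suppose also that whenever some description in *L* is not optimal for the learner, such a description is eventually presented. Then every description in *L* is optimal under the final hierarchy.

Like T&S's (74), this asserts consistency with the positive evidence. It does not assert the conclusion of (6a), because EDCD need not produce a complete run. Boersma (2009) shows that the total rankings refining its final hierarchy can be incorrect, and he repairs this by parsing with total refinements of the current hierarchy. The error bound in (8) holds for that way of parsing too, by the same proof.

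## 4 Issues Raised by the Count

### 4.1 Earlier Proofs

T&S first construct ℋ<sub>*L*</sub> and establish its properties. They then define an order and a distance on hierarchies and show that CD approaches ℋ<sub>*L*</sub> without passing it. For arbitrary starting points they introduce a second hierarchy, a shifted copy of ℋ<sub>*L*</sub>, and carry out a further induction.

The shortest earlier arguments known to me use *R* itself to set the floors. Magri (2012), analyzing a numerical demotion rule, bounds the ranking value of each constraint by its position in *R*. His supplementary materials extend the bound to arbitrary initial values. Blum, Mansour, and Morgenstern (2014, lemma 3.1) prove the same invariant by induction on updates, for a permutation learner that starts with a single level. They relate their method to the decision-list learning of Helmbold, Sloan, and Warmuth (1990).

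Transferred to CD, this approach has four steps:

- Give each constraint a floor, computed from its position in *R* and the depth of the initial hierarchy.
- Show inductively that every update respects the floors.
- Bound the number of updates by the total distance to the floors.
- Maximize that distance over initial hierarchies.

That argument is already short, and it is the fair standard of comparison. The proof in section A.1 replaces the floors and their induction by a single remark about the highest-ranked member of a set. It never compares a constraint's stratum with its position in *R*, so there is no distance to define or maximize. All that remains is to add up two decreasing sequences. The old invariant can be read off afterward: if a constraint reaches stratum *k* > 0, it is outranked by the *k* constraints that the remark stops at strata 0, …, *k* − 1. The hierarchy ℋ<sub>*L*</sub> also becomes a consequence of convergence, where in T&S it is a prerequisite.

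The remark has antecedents. T&S (sec. 2.5) note that the top constraint of *R* is never demoted, and I apply that observation to the set of constraints reaching each stratum. Choosing the highest-ranked remaining constraint is also how one shows that the batch algorithm, Recursive Constraint Demotion, never gets stuck (see Eisner 2000, sec. 3.2). There is a further resemblance to the gap heuristic for network flows (see Cherkassky and Goldberg 1997). What I offer as new is the use of this choice on a whole online run, together with the count by strata. The short argument that errors are informative is essentially T&S's own (sec. 3.1).

### 4.2 The Exact Worst Case

Magri (2012) shows that his bounds are tight for a rule that demotes one step at a time. CD can jump over strata, and counting by strata shows exactly what this saves. The constraint that marks a pivot for the last time cannot itself have been demoted at that pivot. This removes one entry from each old stratum below the top. Section A.4 proves the resulting formula, which I have not found in the literature.

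(9) *Theorem: Exact data complexity of CD*

Fix an initial hierarchy. For each old stratum *m* < 0, let *u<sub>m</sub>* be the number of constraints that start in or above it. Take the maximum over all candidate sets, assignments of marks, total rankings *R*, and runs. The largest possible number of informative pairs is

$$\tfrac12 N(N-1)+\sum_{m<0}(u_m-1).$$

This is at most (*N* − 1)², with equality when the initial hierarchy is a total ranking. The same number is the largest possible number of errors for EDCD.

A particular linguistic system may, of course, need far fewer.

## 5 Summary and Conclusions

On data from a total ranking, CD stops because fewer and fewer constraints can enter the strata on either side of the initial bottom line. Above the line, this holds because the initial strata are occupied. Below it, this holds because the highest-ranked constraint to reach a stratum goes no further. Adding the two sides gives T&S's bound, and a small correction to the upper side makes it exact.

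## Appendix: Proofs of Convergence and Correctness

Section A.1 contains the whole proof of the bound. Sections A.2 and A.3 identify the hierarchies at which CD and EDCD stop. Section A.4 proves the exact formula and is not needed for T&S's theorems.

### A.1 Counting Entries

**Proof of (4)** An informative pair makes some constraint enter a stratum. Constraints move only downward, so none enters the same stratum twice. It therefore suffices to add up, over all strata, the number of constraints that enter each one.

*Old strata.* A constraint that enters stratum −*k* started above it. The *k* + 1 strata −*k*, …, 0 were all occupied at the start, so at most *N* − 1 − *k* constraints started above it. The old strata thus contribute at most (*N* − 1) + (*N* − 2) + … + 1 = ½*N*(*N* − 1). In a run from ℋ₀ they contribute nothing.

*New strata.* For *k* ≥ 0, let *S<sub>k</sub>* be the set of constraints that are ever in or below stratum *k*. A member of *S*<sub>*k*+1</sub> did not start below stratum *k*, so some pair moved it below *k*. By (2), that pair's loser constraints are all in *S<sub>k</sub>*, and by (1), one of them outranks the moved constraint. Hence the highest-ranked member of *S<sub>k</sub>* is not in *S*<sub>*k*+1</sub>. So the sets *S*₀ ⊇ *S*₁ ⊇ … shrink strictly until they are empty, and the new strata contribute at most |*S*₁| + |*S*₂| + … ≤ (*N* − 1) + (*N* − 2) + … + 1 = ½*N*(*N* − 1). □

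### A.2 The Final Hierarchy

(10) **Lemma** If the members of a pair differ in their marks and the pair is not informative for ℋ, then the winner is more harmonic than the loser under every refinement of ℋ.

**Proof** Since nothing moves, a loser constraint in the pivot dominates all the winner constraints. It still does so in any refinement. Take the highest stratum of the refinement that contains a loser constraint. No winner constraint lies in or above it. So the candidates tie in all higher strata, and the loser has more marks in this one. □

**Proof of (6)** The run is complete, so no pair is informative for ℋ.

(a) Fix an input and one of its descriptions in *L*. By (10), under any refinement of ℋ this description beats every candidate with different marks. The optimal candidates are therefore exactly those with the same marks as it has. These are also exactly the optimal candidates under *R*.

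(b) We check that ℋ obeys (5). Let *n* ≥ 0. Suppose that *C* lies in or above stratum *n*. Every pair with *C* as a winner constraint is uninformative, so it has a loser constraint above *C*, and hence above *n*.

Suppose instead that *C* lies below stratum *n*. It started in stratum 0, so some pair with *C* as a winner constraint moved it below *n*. That pair had no loser constraint above *n* at the time. It still has none, since constraints never rise. □

Complete runs exist, since by (4) one can present informative pairs until none is left. So this also proves that ℋ<sub>*L*</sub> exists.

### A.3 The Error-Driven Algorithm

**Proof of (8)** At an error, the loser differs from the winner in its marks and is optimal under the current hierarchy, or under the refinement used for parsing. By (10), the pair is informative. So (4) bounds the number of errors.

If some description in *L* were not optimal under the final hierarchy, such a description would eventually be presented. It would cause another error, and hence another demotion, which is impossible. □

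### A.4 The Exact Count

**Proof of (9)** *Upper bound.* An informative pair with pivot *m* ≥ 0 moves a constraint into a new stratum. By section A.1, there are at most ½*N*(*N* − 1) such pairs.

Now fix *m* < 0 and consider the informative pairs with pivot *m*, if there are any. Each moves a constraint into stratum *m* + 1. The moved constraints are distinct, and all are among the *u<sub>m</sub>* that started in or above *m*. When the last of these pairs is processed, one of its loser constraints, *D*, is in stratum *m*. So *D* is also among those *u<sub>m</sub>* constraints. The earlier pairs with this pivot did not move *D*, since it is still in *m*, and the last one does not move it either. There are thus at most *u<sub>m</sub>* − 1 such pairs.

The numbers *u<sub>m</sub>* are distinct members of {1, …, *N* − 1}, and they exhaust this set when the initial hierarchy is a total ranking. So the formula is at most ½*N*(*N* − 1) + ½(*N* − 1)(*N* − 2) = (*N* − 1)², with equality in that case. The bound applies to EDCD because its errors are informative.

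*Lower bound.* From each old stratum *m*, choose a constraint *P<sub>m</sub>* that starts there. Let *R* be any total ranking headed by *P*₀, and write it as *P*₀ ≫ *P*₁ ≫ … ≫ *P*<sub>*N*−1</sub>. (The constraints with negative indices thereby receive a second name.) Present pairs in rounds, with *m* running from the top stratum down to *N* − 2. Each pair has a single winner constraint *C*.

- In round *m* < 0, present one pair for each *C* ≠ *P<sub>m</sub>* that started in or above stratum *m*. Its loser constraints are *P<sub>m</sub>* and *P*₀.
- In round *m* ≥ 0, present one pair for each *C* among *P*<sub>*m*+1</sub>, …, *P*<sub>*N*−1</sub>. Its only loser constraint is *P<sub>m</sub>*.

To realize a pair, give it its own input with two candidates. The winner has two marks from *C*, the loser has one mark from each loser constraint, and there are no other marks. In both kinds of round a loser constraint outranks *C*, so *R* selects the winner.

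We check, round by round, that each pair in round *m* has pivot *m* and moves *C* to *m* + 1. The constraint *P*₀ never moves, and *P<sub>m</sub>* is in stratum *m* throughout round *m*. For *m* ≤ 0, this is because earlier rounds move only constraints that started higher. For *m* > 0, it is because round *m* − 1 put it there. So the pivot is *m*. Each *C* is in or above *m* when its turn comes, since it started in or above *m* and earlier rounds move nothing below *m*. So every pair is informative. Round *m* has *u<sub>m</sub>* − 1 pairs for *m* < 0 and *N* − 1 − *m* pairs for *m* ≥ 0, which gives the stated total.

Finally, when each pair is presented, the winner has two marks in a single stratum in or above *m*. The loser has one mark in *m* and none higher. The current hierarchy therefore strictly prefers the loser, so EDCD, given only the winners, makes exactly these errors. □
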